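\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\widetilde X}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\col}{\operatorname{col}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{Least singular value and condition number\\ of a symmetric random matrix with i.i.d.\ entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\X_n$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are i.i.d. Suppose that the entries have a finite mean and an $s$-H\"older distribution function, and that $n\ge Cs^{-2}\log(2/s)$. We prove that the mean eigenvalue distribution has a continuous density, although the entries may be supported on a Cantor set. We deduce that, for every entry distribution, the expected condition number is infinite once $n$ exceeds a threshold depending on the distribution. In contrast with matrices with i.i.d.\ rows, some restriction on $n$ is necessary: Behrend's progression-free sets give $2\times2$ examples with finite expectation. Finally, for centered subgaussian entries of unit variance, the bound $\Prob(\smin\le\epsilon/\sqrt n)\le C'\epsilon$ holds for all large $n$ and all $\epsilon>0$, with no additive error, if and only if the distribution function is H\"older.
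\end{abstract}

\section{Introduction}

The least singular value and the condition number of a square Gaussian matrix have been understood since the work of Edelman \cite{Ede} and Kostlan \cite{Kos}. In particular, the expected condition number is infinite. Gregoratti and Maran \cite{GM} showed that this has nothing to do with the Gaussian law. Every square matrix of size $n\ge2$ with i.i.d.\ rows satisfies
\begin{equation}\label{GMeq}
\liminf_{\epsilon\to0^+}\frac{\Prob(\smin\le\epsilon)}{\epsilon}>0,\qquad\E[\kappa]=+\infty,
\end{equation}
even if the rows have neither atoms nor a density. They asked how far the hypothesis can be weakened. A basic model outside their theorem is the symmetric matrix $\X_n$ with i.i.d.\ entries of law $\mu$ on and above the diagonal. Its rows are dependent, and their argument does not apply.

The known linear upper bounds for this model are of two kinds. Those of the first kind hold at all scales and assume a density. They include the Wegner estimates of Erd\H os, Schlein and Yau \cite{ESY} and Maltsev and Schlein \cite{MS} for smooth Hermitian ensembles, and the bound of Farrell and Vershynin \cite{FV} for bounded densities (see also \cite{FG}). Those of the second kind need no density, but stop at an exponentially small scale. After work of Vershynin \cite{Ver}, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} proved that, for $\mu$ subgaussian with mean $0$ and variance $1$,
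\begin{equation}\label{CJMSeq}
\Prob\Big(\smin(\X_n)\le\epsilon/\sqrt n\Big)\le C_\mu\epsilon+e^{-c_\mu n},\qquad\epsilon\ge0 .
\end{equation}
For a singular continuous law, such as the Cantor law, neither kind describes the limit $\epsilon\to0$ at fixed $n$, which is the limit that decides whether $\kappa$ is integrable.

Call $\mu$ \emph{H\"older} if its distribution function is H\"older continuous with some exponent $s\in(0,1]$. Our main results are the following.
\begin{itemize}
\item If $\mu$ is $s$-H\"older with finite mean and $n\ge Cs^{-2}\log(2/s)$, with $C$ an absolute constant, the mean eigenvalue counting measure of $\X_n$ has a continuous density. If $\rho_0$ is its value at $0$, then $\Prob(\smin(\X_n)\le\epsilon)=2\rho_0\epsilon+O(\epsilon^{13/12})$ (Theorem \ref{dos}).
\item For every $\mu$ there is $n_0(\mu)$ such that $\E[\kappa(\X_n)]=+\infty$ for all $n\ge n_0(\mu)$ (Theorem \ref{cond}). The first assertion of \eqref{GMeq} also holds for large $n$, provided $\mu$ has a H\"older component (Theorem \ref{lower}).
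\item Both assertions of \eqref{GMeq} can fail for $n=2$ (Theorem \ref{behrend}).
\end{itemize}
The H\"older condition is exactly the right one. Among laws with finite mean, it characterizes those for which the density is continuous for large $n$. Among the laws covered by \eqref{CJMSeq}, it characterizes those for which $e^{-c_\mu n}$ can be deleted for large $n$ (Corollary \ref{equiv}).

A single entry supplies only the exponent $s$, so the exponent $1$ has to come from the sums and products of many entries. The main tool is a trilinear exponential sum estimate with explicit exponents, Theorem \ref{tri}. It belongs to the sum-product theory initiated by Bourgain \cite{Bou}. The closest results we know are those of Orponen, de Saxc\'e and Shmerkin \cite{OSS}, whose decay exponents are either not explicit or exponentially small in $1/s$. We prove the estimate directly, using a comparison of entropies scale by scale, as in Hochman \cite{Hoc} and Varj\'u \cite{Var}, and an averaging over shifts that goes back to Erd\H os's work on essential components \cite{HR}. In the matrix part we use decoupling \cite{CTV,Ver}, a first moment bound over structured kernel vectors \cite{RV}, row-by-row exposure of a symmetric matrix \cite{CMMM}, and spectral averaging \cite{SW}.

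\section{Notations}

We write $\xi,\xi'$ for independent variables of law $\mu$, and
\[
\varphi(u)=\E e^{\ii u\xi},\qquad Q(r)=\sup_a\mu([a-r,a+r]).
\]
The matrix norm is the Euclidean operator norm, and $\kappa(A)=\|A\|/\smin(A)$, with $\kappa(A)=+\infty$ if $A$ is singular. Changing the norm only changes $\kappa$ by a bounded factor. The vector of ones is $\one$. Cardinality is denoted by $\#$, and Lebesgue measure by $|\cdot|$. For a set $Z$, $kZ$ is the $k$-fold sumset and $\lambda\cdot Z$ is the dilate.

\begin{defin}
Let $0<s\le1\le K$. The law $\mu$ is \emph{$(s,K)$-regular} if $Q(r)\le Kr^s$ for all $r>0$ and $\E|\xi|\le K$. It has a \emph{H\"older component} if $\mu\ge\gamma\mu'$ for some $\gamma>0$ and some H\"older probability law $\mu'$.
\end{defin}

The letters $c,C$ denote positive absolute constants, and $M$ denotes a constant depending only on $s,K$. They may change from line to line. We set
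\[
\eta=\frac{c_0\,s}{\log_2(2/s)},\qquad n_s=\Big\lceil\frac{400}{s\eta}\Big\rceil+2,
\]
where the small absolute constant $c_0$ is fixed in the proof of Theorem \ref{tri}. Note that $n_s$ does not depend on $K$.

We use five standard results.
\begin{itemize}
\item[(F1)] \emph{Esseen} \cite{TV}. For a real random variable $V$, $\sup_a\Prob(|V-a|\le1)\le C\int_0^1|\E e^{\ii\theta V}|\,d\theta$.
\item[(F2)] \emph{Finner} \cite{Fin}. If $F_j\ge0$ are functions of a family of independent variables, and each variable enters at most two of the $F_j$, then $\E\prod_jF_j\le\prod_j(\E F_j^2)^{1/2}$.
\item[(F3)] \emph{Balog--Szemer\'edi--Gowers and Pl\"unnecke--Ruzsa} \cite{TV}. Let $L\ge2$ and let $Z\subset\Z$ be finite, with at least $(\#Z)^3/L$ solutions of $z_1+z_2=z_3+z_4$. Then some $Z'\subset Z$ has $\#Z'\ge L^{-C}\#Z$ and $\#(kZ'-lZ')\le L^{C(k+l)}\#Z'$ for all $k,l\ge0$.
\item[(F4)] \emph{Mann} \cite{HR}. If $0\in\Sigma\subset\Z_{\ge0}$ and $\#(\Sigma\cap[1,m])\ge\sigma m$ for all integers $m\ge1$, then $\#(k\Sigma\cap[1,m])\ge\min(1,k\sigma)\,m$ for all integers $k,m\ge1$.
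\item[(F5)] \emph{Guo--Shamai--Verd\'u} \cite{GSV}. Let $Z$ be bounded and let $G$ be an independent standard Gaussian. Put
\[
e_Z(x)=4^x\,\E\operatorname{Var}(Z\mid Z+2^{-x}G)=\E\operatorname{Var}(G\mid Z+2^{-x}G)\in[0,1].
\]
The mutual information of $Z$ and $Z+2^{-x}G$, in bits, is $\mathcal I_Z(x)=\int_{-\infty}^xe_Z(y)\,dy$.
\end{itemize}
If the support of $Z$ is covered by $N$ intervals of length $2^{-x}$, and every interval of that length has probability at most $p$, then
\begin{equation}\label{info}
\log_2(1/p)-C\le\mathcal I_Z(x)\le\log_2N+C .
\end{equation}
The lower bound holds because $Z+2^{-x}G$ has density at most $Cp2^x$. The upper bound follows by conditioning on the interval containing $Z$.

\section{Thin sets}\label{thin}

In this section $\mu$ is $(s,K)$-regular, $t$ is larger than a constant depending on $s,K$, and $\Lambda=\log_2t$.

\begin{defin}
A measurable $f:\R\to[0,1]$ is \emph{thin} if it vanishes outside $[-2t,2t]$ and its integral over every interval of length $t^{1/8}$ is at most $t^{1/8-s/30}$. A set $W\subset[-2,2]$ is \emph{thin} if its points are at least $1/t$ apart and every interval of length $t^{-7/8}$ contains at most $2t^{1/8-s/30}$ of them.
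\end{defin}

The examples we need come from $\varphi^*(u)=\sup_{|h|\le1}|\varphi(u+h)|$.

\begin{lem}\label{examples}
If $1/4\le|a|\le2$, the restriction of $u\mapsto\varphi^*(au)$ to $[-2t,2t]$ is thin.
\end{lem}

\begin{proof}
Let $J$ be an interval of length $L\ge1$. Majorizing its indicator by a Gaussian gives
\[
\int_J|\varphi|^2\le CL\,\E e^{-L^2(\xi-\xi')^2/2}\le ML^{1-s}.
\]
Since $\varphi$ is $K$-Lipschitz, $\varphi^*(u)^3\le M\int_{u-2}^{u+2}|\varphi|^2$. H\"older's inequality now gives $\int_J\varphi^*\le ML^{1-s/3}$. Take $L=2t^{1/8}$ and use $1/24>1/30$.
\end{proof}

Here is the main result of the section.

\begin{thm}\label{tri}
If $T$ and $W$ are thin sets, then
\[
\sum_{\tau\in T}\sum_{w\in W}|\varphi(t\tau w)|^2\le t^{1-\eta}+t^{-s\eta}\,\#T\,\#W .
\]
\end{thm}

The point is that the first term is smaller than $t$, the barrier for arguments based on Plancherel's theorem alone. The proof needs three lemmas.

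For a real random variable $V$ with an independent copy $V'$, put $\col(V)=\Prob(|V-V'|\le1/t)$. Partitioning the line into intervals of length $1/t$ and applying Cauchy--Schwarz shows that
\begin{equation}\label{dilate}
\col(dV)\le C\col(V)/d,\qquad 0<d\le1.
\end{equation}
The first lemma is a form of the large sieve.

\begin{lem}\label{sieve}
Let $V$ take values in an interval of length $\ell\ge1/t$, and let $a$ be a complex random variable with $|a|\le1$. If $T\subset[-2,2]$ has at most $m$ points in each interval of length $1/(t\ell)$, then
\[
\sum_{\tau\in T}\big|\E[ae^{\ii t\tau V}]\big|^2\le Cm\ell t\col(V).
\]
\end{lem}

\begin{proof}
We may assume $|V|\le\ell$. Let $F(\tau)=\E[ae^{\ii t\tau V}]$ and $h=1/(t\ell)$. On an interval $J$ of length $h$,
\[
\sup_J|F|^2\le\frac2h\int_J\big(|F|^2+|hF'|^2\big).
\]
The function $hF'$ has the same form as $F$, with $a$ replaced by $\ii aV/\ell$. For any function of this form, a Gaussian majorant and \eqref{dilate} give
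$\int_{-3}^3|F|^2\le C\,\E e^{-t^2(V-V')^2/2}\le C\col(V)$. Sum over the intervals $J$ of a partition.
\end{proof}

The second lemma is the only place in the proof of Theorem \ref{tri} where $\mu$ enters.

\begin{lem}\label{scales}
Let $U$ be a real random variable with $\E|\varphi(U)|^2\ge2\beta$, where $\beta\ge t^{-s\eta}/100$. Let $\Sigma$ be the set of integers $i\ge0$ for which some $d_i\in(2^{-i-1},2^{-i}]$ satisfies $|\E e^{\ii d_iU}|\ge\beta$. Then there is $i_0\in\Sigma$ such that $i_0\le8\eta\Lambda$ and
\[
\#\big(\Sigma\cap[i_0,i_0+m)\big)\ge sm/4\qquad\text{for all integers }m\ge1.
\]
\end{lem}

\begin{proof}
Fix $m\ge0$ and let $k(m)=\#(\Sigma\cap[0,m))$. Colour $x\in\R$ by recording $\lfloor x\rfloor$ and the residues $\lfloor2^{i+1}x\rfloor\bmod4$ for $i\in\Sigma\cap[0,m)$. Two points of the same colour are at distance less than $1$. Their distance cannot lie in $(2^{-i-1},2^{-i}]$ with $i\in\Sigma\cap[0,m)$.

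Let $\zeta,\zeta'$ have law $\mu$, be conditionally i.i.d.\ given their common colour, and be independent of $U$. By Jensen's inequality and the definition of $\Sigma$,
\[
2\beta\le\E e^{\ii U(\zeta-\zeta')}\le\beta+\Prob(|\zeta-\zeta'|\le2^{-m}).
\]
Each colour contributes at most $K2^{-sm}$ to the last probability. With $R=\lceil2K/\beta\rceil$, the colours outside $[-R,R)$ contribute at most $\beta/2$ in total. There are at most $2R\,4^{k(m)}$ other colours. Hence $\beta/2\le2R\,4^{k(m)}K2^{-sm}$, which gives
\[
k(m)\ge sm/2-\log_2(4K/\beta)\ge sm/2-2s\eta\Lambda .
\]
Thus $k(m)-sm/4$ vanishes at $0$ and is positive for $m>8\eta\Lambda$. Let $i_0$ be a point where it is minimal. The required inequality follows, and its case $m=1$ shows that $i_0\in\Sigma$.
\end{proof}

We regard $e_Z(x)$ as the dimension of $Z$ at scale $2^{-x}$. The third lemma says that adding an independent variable increases this dimension, unless it is already close to $1$.

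\begin{lem}\label{growth}
There is a function $\omega(h)=C\exp(-c\,4^h)$ with the following property. If $Z,V$ are bounded and independent, then $e_{Z+V}\ge e_Z$. If moreover $e_Z(x)\le0.9$, then for every $h\ge0$
\[
e_{Z+V}(x)-e_Z(x)\ge c\,4^{-h}\big(e_V(x+h)-\omega(h)\big).
\]
\end{lem}

\begin{proof}
By scaling, let $x=0$. Write
\[
Y=\E[G\mid Z+G]=\E[G\mid Z+G,V],\qquad f(Z+V+G)=\E[G\mid Z+V+G],
\]
and let $\delta(v)$ be the $L^2$ norm of $f(Z+v+G)-Y$. By Pythagoras' theorem,
\[
e_{Z+V}(0)-e_Z(0)=\E\,\delta(V)^2\ge0 .
\]
Suppose $e_Z(0)\le0.9$. Then $\E Y=0$ and $0.1\le\E[GY]=\E Y^2\le1$. Let $a=v'-v$ satisfy $|a|\le1/20$. A Gaussian change of variables gives
\[
\E f(Z+v'+G)=\E\big[e^{aG-a^2/2}f(Z+v+G)\big],
\]
so $|\E[e^{aG-a^2/2}Y]|\le\delta(v')+2\delta(v)$. The $L^2$ norm of $e^{aG-a^2/2}-1-aG$ is at most $a^2$. Therefore
\[
\delta(v')+2\delta(v)\ge|a|/10-a^2\ge|a|/20 .
\]
Now let $V,V'$ be conditionally i.i.d.\ given an observation of $V$ with Gaussian noise of standard deviation $2^{-h}$, and put $D=2^h(V-V')$. Then $\E D^2=2e_V(h)$. Also $D$ is a difference of two, possibly dependent, standard Gaussians, so $\E[D^2;|D|>2^h/20]\le C\exp(-c4^h)$. The conclusion follows from
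$\E\,\delta(V)^2\ge c\,4^{-h}\E[D^2;|D|\le2^h/20]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tri}]
If the theorem fails, then $\#T\,\#W>t^{1-\eta}$ and the mean of $|\varphi(t\tau w)|^2$ over $T\times W$ exceeds $t^{-s\eta}$. Write $a\lessapprox b$ for $a\le t^{C\eta}b$, where $C$ is absolute and independent of $c_0$. Let $N(\cdot)$ be the least number of intervals of length $1/t$ needed to cover a set. Fix an absolute integer $h_0\ge2$ with $\omega(h_0-2)\le0.4$.

\medskip\noindent\emph{Step 1: additive structure.}
Suppose that $T,W$ are thin, that $\#T\,\#W\gtrapprox t$, and that the mean is at least $4\beta$, with $\beta\ge t^{-s\eta}/100$. Let $W_1$ be the set of $w\in W$ whose mean over $\tau\in T$ is at least $2\beta$. Then $\#W_1\ge2\beta\,\#W$.

Let $w,w'$ be independent and uniform on a nonempty subset $W'$ of $W_1$. Apply Lemma \ref{scales} to $t\tau w$, with $\tau$ independent and uniform on $T$. We obtain $d\le1$ with $d\gtrapprox1$ and
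\[
\sum_{\tau\in T}|\E e^{\ii t\tau dw}|^2\ge\beta^2\,\#T,\qquad
\sum_{\tau\in T}|\E e^{\ii t\tau d(w+w')}|^2\ge\beta^4\,\#T .
\]
Lemma \ref{sieve} and \eqref{dilate} have three consequences.
\begin{itemize}
\item The first inequality with $W'=W_1$ gives $\#T\,\#W\lessapprox t$.
\item The first inequality with $W'=W_1\cap J$, where $J$ is an interval of length $\ell=t^{-1/8}$, gives $\#W'\lessapprox t^{1-s/30}/\#T\lessapprox t^{-s/30}\#W$. Here we used the thinness of $T$.
\item The second inequality with $W'=W_1$ gives $\col(w+w')\gtrapprox1/\#W_1$.
\end{itemize}
By the last item, the integers $\lfloor tw\rfloor$, $w\in W_1$, have $\gtrapprox(\#W_1)^3$ additive quadruples. So (F3) gives $W_2\subset W_1$ with $\#W_2\gtrapprox\#W$ and small sumsets. The mean over $T\times W_2$ is still at least $2\beta$.

Perform this refinement on $W$, then on $T$ with the roles exchanged, and rename the resulting sets. The mean is now at least $t^{-s\eta}/4$, and $t\lessapprox\#T\,\#W\lessapprox t$. Both $T$ and $W$ satisfy
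\begin{equation}\label{structure}
\begin{gathered}
N(kW-lW)\lessapprox\#W\quad(0\le k,l\le2^{h_0}+1),\\
\#(W\cap J)\lessapprox t^{-s/30}\#W\quad(J\text{ an interval},\ |J|=t^{-1/8}).
\end{gathered}
\end{equation}
By symmetry we may assume that $\#W\lessapprox t^{1/2}$.

\medskip\noindent\emph{Step 2: multipliers at many scales.}
Let $w,w'$ be independent and uniform on $W$. Apply Lemma \ref{scales} to $t\tau w$ with $\beta=t^{-s\eta}/8$, obtaining $\Sigma$, $i_0$ and the numbers $d_i$. Put $d=d_{i_0}\gtrapprox1$. We claim that, for every $i\in\Sigma$ with $i\ge i_0$, the ratio $\lambda=d_i/d$ satisfies
\begin{equation}\label{multiplier}
N(W+2^{-h_0}\lambda\cdot W)\lessapprox\#W .
\end{equation}

The function $F(\tau)=\E e^{\ii t\tau w}$ is $2t$-Lipschitz. Each set $T_i=\{\tau\in T:|F(d_i\tau)|\ge\beta/2\}$ has at least $\beta\,\#T/2$ elements. The set $T-T$ is covered by $\lessapprox\#T$ intervals of length $\beta/(8t)$. One of these intervals contains $\tau'-\tau$ for $\gtrapprox\#T$ pairs $(\tau,\tau')\in T_i\times T_{i_0}$, and these pairs have distinct first coordinates. If $x$ is a point of that interval, we get
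\[
\sum_{\tau\in T}|F(d(\tau+x))F(d_i\tau)|^2\gtrapprox\#T .
\]
Lemma \ref{sieve}, with $a=e^{\ii tdxw}$ and $V=dw+d_iw'$, and \eqref{dilate} now give $\col(w+\lambda w')\gtrapprox1/\#W$. Hence some interval $J$ of length $2/t$ contains $w+\lambda w'$ with probability $\gtrapprox1/\#W$. Since $W$ is separated, the set $W'=\{y\in W:\lambda y\in J-W\}$ has $\#W'\gtrapprox\#W$.

Choose a maximal $Y\subset W$ for which the sets $\lfloor ty\rfloor+\lfloor t\cdot W'\rfloor$, $y\in Y$, are disjoint. By \eqref{structure}, $\#Y\lessapprox1$. By maximality, $W$ lies within $C/t$ of $Y+W'-W'$. As $\lambda<2$, it follows that $\lambda\cdot W$ lies within $C/t$ of $\lambda\cdot Y+W-W$. So \eqref{structure} gives $N(2^{h_0}\cdot W+\lambda\cdot W)\lessapprox\#W$, and \eqref{multiplier} follows.

\medskip\noindent\emph{Step 3: the saturated scales.}
Let $Z,Z'$ be independent and uniform on $W$, and put
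\[
S=\{x\in[0,\Lambda]:e_Z(x)>0.9\},\qquad a(x)=|S\cap[0,x]| .
\]
By \eqref{info}, $\mathcal I_Z(\Lambda)\le(1/2+C\eta)\Lambda$. For small $c_0$ this gives
\begin{equation}\label{small}
a(\Lambda)<0.6\,\Lambda .
\end{equation}
Let $V$ be $Z'$ or $2^{-h_0}\lambda Z'$, with $\lambda$ as in Step 2. By \eqref{info}, \eqref{structure} and \eqref{multiplier}, $\mathcal I_{Z+V}(\Lambda)-\mathcal I_Z(\Lambda)\le C\eta\Lambda$. Thus (F5) and Lemma \ref{growth} give
\begin{equation}\label{gain}
\int_{[0,\Lambda]\setminus S}\big(e_V(x+h)-\omega(h)\big)_+\,dx\le C4^h\eta\Lambda,\qquad h\ge0.
\end{equation}

First take $V=Z'$, and choose $h$ with $\omega(h)\le s/100$ and $4^h\le C\log_2(2/s)$. By \eqref{info} and \eqref{structure}, $\mathcal I_Z(\Lambda/8)\ge s\Lambda/40$. Also $\mathcal I_Z(h)\le h+C$. So \eqref{gain} gives, for small $c_0$,
\begin{equation}\label{start}
a(\Lambda/8)\ge\frac{s\Lambda}{40}-h-C-\frac{s\Lambda}{800}-Cc_0s\Lambda\ge\frac{s\Lambda}{50}.
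\end{equation}

Next, for $u\ge0$ let $D(u)=|\{x\in[0,\Lambda]\setminus S:x-u\in S\}|$. Considering whether the intermediate point belongs to $S$ shows that $D(u+u')\le D(u)+D(u')$. Let $i\in\Sigma$, $j=i-i_0\ge0$ and $u\in[j,j+1]$. Write $2^{-h_0}d_i/d=2^{-b}$ and take $V=2^{-b}Z'$. Then $h=b-u$ lies in $[h_0-2,h_0+1]$, and $e_V(x+h)=e_Z(x-u)$. So \eqref{gain} gives
\[
D(u)\le\theta:=C_1\eta\Lambda,
\]
with $C_1$ absolute.

By Lemma \ref{scales}, the set $\Sigma'=((\Sigma-i_0)\cap\Z_{\ge0})+\{0,1\}$ satisfies the hypothesis of (F4) with $\sigma=s/4$. We have $D\le\theta$ on $\Sigma'$ and on $[0,1]$. Therefore, for all integers $k,m\ge1$,
\[
|\{u\in[0,m]:D(u)\le(k+1)\theta\}|\ge m\min(1,ks/4).
\]
If $x+m\le\Lambda$, Fubini's theorem gives
\[
\int_0^m|\{y\in S\cap[0,x]:y+u\in S\}|\,du\le a(x)\,a(x+m),
\]
and the integrand is at least $a(x)-D(u)$. Consequently, when $a(x)>0$,
\begin{equation}\label{iterate}
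a(x+m)\ge m\min(1,ks/4)\Big(1-\frac{(k+1)\theta}{a(x)}\Big).
\end{equation}

For $x\ge\Lambda/8$ and small $c_0$, \eqref{start} gives $a(x)\ge8\theta$. Take $k=\lfloor a(x)/2\theta\rfloor-1\ge a(x)/4\theta$ and $m=\lceil64\theta/s\rceil$. Then \eqref{iterate} yields
\[
a(x+m)\ge\min\big(2a(x),\,32\theta/s\big).
\]
Iterate this $\lceil\log_2(50/s)\rceil$ times, starting from $\Lambda/8$. By the definition of $\eta$, the total length used is at most $\Lambda/8$ if $c_0$ is small. Hence $a(\Lambda/4)\ge32\theta/s$.

Finally, apply \eqref{iterate} with $x=\Lambda/4$, $m=\lfloor3\Lambda/4\rfloor$ and $k=\lceil4/s\rceil$. Since $k+1\le6/s$, we get $a(\Lambda)\ge\frac{13}{16}\lfloor3\Lambda/4\rfloor>0.6\,\Lambda$. This contradicts \eqref{small}.
\end{proof}

We shall use the theorem in the following form.

\begin{cor}\label{onestep}
Let $f,g$ be thin functions, with $N=\int g>0$. Put $p=8/s$ and $b(u)=N^{-1}\int g(\theta)|\varphi(\theta u/t)|\,d\theta$. Then
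\[
\frac Nt\int f(u)\,b(u)^p\,du\le Mt^{-\eta}.
\]
\end{cor}

\begin{proof}
Let $\beta(u)=N^{-1}\int g(\theta)|\varphi(\theta u/t)|^2d\theta$, so that $b^p\le\beta^{4/s}$. Let $f_1$ be the restriction of $f$ to $\{\beta\ge2t^{-s\eta}\}$.

Let $u(y)$, $0<y<\int f_1$, be the generalized inverse of the distribution function of the measure $f_1(u)\,du$. For every $x$, the set $W_x=\{u(y)/t:y\in x+\Z\}$ is thin. If $x$ is uniform on $[0,1]$, the mean counting measure of $t\cdot W_x$ is $f_1(u)\,du$. Sample $g$ independently in the same way. Averaging Theorem \ref{tri} gives
\[
N\int f_1\beta\le t^{1-\eta}+t^{-s\eta}N\int f_1\le t^{1-\eta}+\frac N2\int f_1\beta .
\]
So $f_1$ contributes at most $2t^{-\eta}$.

For the remaining part, put $\Gamma(x)=N^{-1}\int g(\theta)e^{\ii\theta x}d\theta$, so that $\beta(u)=\E\,\Gamma(u(\xi-\xi')/t)$. Let $0<y\le1$ and $r=(y/2K)^{1/s}$. If $\beta(u)\ge y$, then
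\[
\E\big[|\Gamma(u(\xi-\xi')/t)|^2;\,|\xi-\xi'|>r\big]\ge y^2/4 .
\]
By Plancherel's theorem and $g\le1$, the integral in $u$ of the left side is at most $2\pi t/(rN)$. Hence $(N/t)|\{\beta\ge y\}|\le My^{-3/s}$. Summing $\beta^{4/s}$ over the dyadic levels below $2t^{-s\eta}$ gives $Mt^{-\eta}$.
\end{proof}

\section{The quadratic form of the inverse}

In this section $\mu$ is $(s,K)$-regular and $n\ge400/(s\eta)$. We let $B=\X_n+H$, where $H$ is a deterministic symmetric matrix with $|H_{ij}|\le K$. Since $\mu$ has no atoms, a nonzero polynomial in the entries vanishes with probability zero. In particular $B$ is almost surely invertible.

\begin{thm}\label{quad}
Let $x\in\R^n$ be independent of $B$, with independent coordinates, each distributed as a translate of $\xi$. Then, for $|t|\ge n^M$,
\[
\E\Big|\E\big[e^{\ii t\,x^TB^{-1}x}\,\big|\,B\big]\Big|\le|t|^{-3}.
\]
\end{thm}

Put $q=\lceil40/s\rceil$ and $R_j=1+\sum_i|B_{ji}|$. Each independent entry belongs to at most two rows, so (F2) gives
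\begin{equation}\label{rows}
\E\prod_{j\in I}R_j^{1/2}\le(3Kn)^{\#I/2},\qquad I\subset\{1,\ldots,n\}.
\end{equation}
The main step is to show that a long vector annihilated by all but $q$ rows is rarely a large Fourier frequency of $\mu^{\otimes n}$.

\begin{prop}\label{kernel}
Let $u$ be any random vector, on the same probability space as $B$, such that $(Bu)_j=0$ for all $j>q$. For $t\ge n^M$,
\[
\E\Big[\prod_{j>q}|\varphi(u_j)|\,;\ t/2\le\|u\|_\infty\le t\Big]\le t^{-\eta n/10}.
\]
\end{prop}

\begin{proof}
Let $Y\in[0,1]$ be the variable whose expectation we want to bound. If $z\in u+[-1,1]^n$ and $j>q$, then $|\varphi(u_j)|\le\varphi^*(z_j)$ and $1+(Bz)_j^2\le R_j^2$. With $\Omega=\{t/4\le\|z\|_\infty\le2t\}$, this gives
\[
\E\Big[Y\prod_{j=1}^nR_j^{-2}\Big]\le\mathcal J:=\int_\Omega\prod_{j>q}\varphi^*(z_j)\;\E\prod_{j>q}\frac1{1+(Bz)_j^2}\,dz .
\]
Since $Y\le Y^{1/5}$, H\"older's inequality and \eqref{rows} yield
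\begin{equation}\label{EY}
\E Y\le(3Kn)^{2n/5}\mathcal J^{1/5}.
\end{equation}

Split $\Omega$ according to the index $j_0$ of a largest coordinate. List the indices greater than $q$ and different from $j_0$ as $j_1,\ldots,j_m$, so that $m\ge n-q-1$. For $0\le k\le m$ define
\[
g_k(\theta)=1_{[0,t]}(\theta)\prod_{l=0}^k|\varphi(\theta z_{j_l}/t)|,\qquad N_k=\int g_k .
\]
All the $g_k$ are thin, by Lemma \ref{examples} applied to the factor $l=0$.

The entries $B_{j_kj_l}$ with $l<k$ do not occur in the rows $j_{k+1},\ldots,j_m$. By (F1), the expectation of $(1+(Bz)_{j_k}^2)^{-1}$ over these entries is at most $CN_{k-1}/t$, whatever the values of the other entries. Applying this for $k=1,\ldots,m$ in turn gives
\[
\E\prod_{j>q}\frac1{1+(Bz)_j^2}\le\prod_{k=1}^m\frac{CN_{k-1}}t .
\]

Because $|\varphi(v)|\ge1-K|v|$, we have $g_m\ge1/2$ on $[0,1/(4Kn)]$. Also $N_0\le t$. So the ratios $b_k=N_k/N_{k-1}$ satisfy
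\[
1\le(8Knt)^p\prod_{k=1}^mb_k^p,\qquad p=8/s .
\]
Insert this inequality into the integral. The function $g_{k-1}$ depends only on $z_{j_0},\ldots,z_{j_{k-1}}$, and Corollary \ref{onestep} gives
\[
\int_{-2t}^{2t}\varphi^*(z_{j_k})\,\frac{N_{k-1}}t\,b_k^p\,dz_{j_k}\le Mt^{-\eta}.
\]
Integrate in the order $k=m,\ldots,1$, and then trivially in the at most $q+1$ remaining coordinates. We obtain
\[
\mathcal J\le n\,(4t)^{q+1}(8Knt)^p\,M^n\,t^{-\eta(n-q-1)} .
\]
Since $p+2q+2\le92/s\le\eta n/4$, \eqref{EY} gives $\E Y\le(Mn)^nt^{-3\eta n/20}$. This is at most $t^{-\eta n/10}$ for $t\ge n^M$, after enlarging $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
We may assume $t>0$. Write $x=(y,z)$ with $y\in\R^q$, and let $y'$ be an independent copy of $y$. Put $u=2tB^{-1}(y-y',0)$. Applying Cauchy--Schwarz in $z$ and expanding the square gives
\[
\E\Big|\E\big[e^{\ii t\,x^TB^{-1}x}\,\big|\,B\big]\Big|^2\le\E\prod_{j>q}|\varphi(u_j)| .
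\]
Apply Proposition \ref{kernel} at the scales $2^kt^{1/2}$, $k\ge1$. Since $\eta n\ge400$, the event $\|u\|_\infty>t^{1/2}$ contributes at most $t^{-8}$.

If $\|u\|_\infty\le t^{1/2}$, the first $q$ coordinates of $Bu$ show that $|y_j-y_j'|\le R_jt^{-1/2}$ for every $j\le q$. We have $Q(r)\le Kr^{s/2}$ for all $r$. Conditioning on $B$ and using \eqref{rows}, we bound the probability of this event by
\[
\big(K\sqrt{3Kn}\;t^{-s/4}\big)^q\le t^{-sq/5}\le t^{-8}.
\]
The total is at most $2t^{-8}\le t^{-6}$. Another application of Cauchy--Schwarz completes the proof.
\end{proof}

\section{Least singular value $\smin(\X_n)$}

\subsection{The main results for $\smin(\X_n)$}

We allow a deterministic shift $H$, because continuity with respect to it will give the lower bound.

\begin{thm}\label{dos}
Let $\mu$ be $(s,K)$-regular and let $n\ge n_s$. There is a continuous function $\rho\ge0$ on the symmetric $n\times n$ matrices such that, for every symmetric $H$ and every Borel set $J$,
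\[
\E\,\#\{\text{eigenvalues of }\X_n+H\text{ in }J\}=\int_J\rho(H-\lambda\,\mathrm{Id})\,d\lambda .
\]
If $|H_{ij}|\le K$ for all $i,j$, then $\rho(H)\le n^M$ and
\begin{equation}\label{linear}
\Big|\Prob\big(\smin(\X_n+H)\le\epsilon\big)-2\rho(H)\,\epsilon\Big|\le n^M\epsilon^{13/12},\qquad0<\epsilon\le1 .
\end{equation}
\end{thm}

\begin{proof}
We may enlarge $K$ without changing $n_s$, so Theorem \ref{quad} applies uniformly on bounded sets of shifts. Let $A=\X_n+H$. Let $B_i$ be $A$ without its $i$-th row and column, and let $x_i$ be the $i$-th column without its diagonal entry. Put
\[
F_i(H)=A_{ii}-x_i^TB_i^{-1}x_i .
\]

\emph{The density.} Let $\mathcal E$ be an event determined by $B_i$. By Theorem \ref{quad}, the function $t\mapsto\E[e^{\ii tF_i(H)};\mathcal E]$ is bounded by $|t|^{-3}$ for $|t|\ge n^M$. Hence the law of $F_i(H)$, restricted to $\mathcal E$, has a continuous density. Its supremum, and in particular its value $p_i(H,\mathcal E)$ at $0$, satisfies
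\begin{equation}\label{weighted}
p_i(H,\mathcal E)\le\tau\,\Prob(\mathcal E)+\tau^{-2},\qquad\tau\ge n^M .
\end{equation}
Taking $\mathcal E$ to be the sure event, define
\[
\rho(H)=\sum_{i=1}^n\frac1{2\pi}\int\E e^{\ii tF_i(H)}\,dt .
\]
Then $0\le\rho(H)\le n^M$. Each $F_i$ is almost surely continuous at any given $H$, so $\rho$ is continuous by dominated convergence.

Let $\nu_i^y$ be the spectral measure of $A-ye_ie_i^T$ at the basis vector $e_i$. Its Stieltjes transform is $1/(f(\lambda)-y)$, where $f(\lambda)=F_i(H-\lambda\,\mathrm{Id})$ satisfies $f'\le-1$ away from its poles. So $\nu_i^y$ has mass $1/|f'(\lambda)|$ at each solution of $f(\lambda)=y$. For continuous compactly supported $\psi$, a change of variables gives
\[
\frac1{2r}\int_{-r}^r\nu_i^y(\psi)\,dy=\frac1{2r}\int\psi(\lambda)\,1_{\{|f(\lambda)|\le r\}}\,d\lambda .
\]
Take expectations on $\mathcal E$ and let $r\to0$. Bounded convergence on both sides shows that
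\begin{equation}\label{average}
\E[\nu_i^0(J);\mathcal E]=\int_Jp_i(H-\lambda\,\mathrm{Id},\mathcal E)\,d\lambda .
\end{equation}
Since $\sum_i\nu_i^0$ is the eigenvalue counting measure, the first assertion follows.

\emph{The estimate \eqref{linear}.} Let $|H_{ij}|\le K$. What we have proved so far also holds in dimension $n-1$. It gives
\begin{equation}\label{minor}
\Prob\big(\|(B_i-\lambda\,\mathrm{Id})^{-1}\|\ge R\big)\le n^M/R,\qquad R\ge1,\ |\lambda|\le1 .
\end{equation}
Fix $|\lambda|\le\epsilon$. Outside an event of probability $n^M\epsilon^{1/8}$, each of $\|x_i\|_2$, $\|B_i^{-1}\|$ and $\|(B_i-\lambda\,\mathrm{Id})^{-1}\|$ is at most $\epsilon^{-1/8}$. The resolvent identity then gives $|F_i(H-\lambda\,\mathrm{Id})-F_i(H)|\le2\epsilon^{1/2}$. Thus the two characteristic functions differ by at most $2|t|\epsilon^{1/2}+n^M\epsilon^{1/8}$. Splitting the integral defining $\rho$ at $|t|=n^M\epsilon^{-1/24}$, we get
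\[
|\rho(H-\lambda\,\mathrm{Id})-\rho(H)|\le n^M\epsilon^{1/12}.
\]
So the number $\mathcal N$ of eigenvalues in $J=[-\epsilon,\epsilon]$ satisfies $|\E\mathcal N-2\rho(H)\epsilon|\le n^M\epsilon^{13/12}$.

If $\mathcal N\ge2$, interlacing implies the event $\mathcal E_i=\{\smin(B_i)\le\epsilon\}$ for every $i$. By \eqref{minor}, $\Prob(\mathcal E_i)\le n^M\epsilon$. Using \eqref{average}, and \eqref{weighted} with $\tau=n^M\epsilon^{-1/3}$, we conclude that
\[
0\le\E\mathcal N-\Prob(\mathcal N\ge1)\le\sum_i\E[\nu_i^0(J);\mathcal E_i]\le n^M\epsilon^{5/3}.\qedhere
\]
\end{proof}

We now show that the density does not vanish at the origin when $n$ is large. No moment assumption is needed for the lower bound.

\begin{thm}\label{lower}
Suppose that $\mu$ has a H\"older component. There are $n_0(\mu)$ and $b>0$ such that, for every $n\ge n_0(\mu)$,
\[
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\X_n)\le\epsilon,\ \|\X_n\|\ge b\big)}\epsilon>0 .
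\]
\end{thm}

\begin{proof}
If $\mu\ge\gamma\mu'$, probabilities under $\mu$ are at least $\gamma^{n(n+1)/2}$ times those under $\mu'$. Restricting a H\"older component to a bounded interval, we may therefore assume that $\mu$ is $(s,K)$-regular. Fix $m=n_s$, and let $\rho$ be the function of Theorem \ref{dos} in dimension $m$.

\emph{A shift with positive density.} The variable $\Gamma=1/(\one^T\X_m^{-1}\one)$ is almost surely well defined, and $\X_m-\Gamma\one\one^T$ is singular. By Lebesgue differentiation, or by \cite[Theorem 3.5]{GM}, some real $\gamma_0$ satisfies
\[
\liminf_{\epsilon\to0^+}\Prob(|\Gamma-\gamma_0|<\epsilon)/\epsilon>0 .
\]
Since $\smin(\X_m-\gamma_0\one\one^T)\le m|\Gamma-\gamma_0|$, \eqref{linear} gives $\rho(-\gamma_0\one\one^T)>0$. Hence the open set $\mathcal U=\{\rho>0\}$ contains $-\gamma\one\one^T$ for all $\gamma$ in an interval.

\emph{Producing this shift.} For $n=m+k$, write
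\[
\X_n=\begin{pmatrix}\X_m&P\\P^T&F\end{pmatrix},\qquad H=-PF^{-1}P^T .
\]
The support of $\mu$ has no isolated points. Choose $a\ne0$ in the support, with support points on both sides of it. Consider the configuration in which all entries of $P$ and all off-diagonal entries of $F$ equal $a$, while $F_{jj}=a_j\ne a$ are support points. Put $u=\sum_{j=1}^k(a_j-a)^{-1}$. If $1+au\ne0$, then $F$ is invertible and
\[
H=-\frac{a^2u}{1+au}\,\one\one^T .
\]
The fraction takes every real value except $a$. So $H\in\mathcal U$ for all $u$ in some interval $(u_0,u_0+\ell)$.

Among the possible values of $(a_j-a)^{-1}$ there are $v_-<0<v_+<v_+'$ with $v_+'-v_+<\ell$. For every large $k$, some sum of $k$ terms equal to $v_-$ or $v_+$ lies in $(u_0-v_++v_-,u_0]$. The number of terms equal to $v_+$ tends to infinity with $k$. Replacing them by $v_+'$ one at a time, we reach $(u_0,u_0+\ell)$.

All entries of this configuration belong to the support of $\mu$. Thus, for every large $k$, the event
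\[
\mathcal E=\{F\text{ is invertible},\ H\in\mathcal U,\ |P_{11}|\ge|a|/2\}
\]
has positive probability. It is determined by $(P,F)$, which is independent of $\X_m$. Testing $\X_n$ on the vectors $(v,-F^{-1}P^Tv)$ shows that $\smin(\X_n)\le\smin(\X_m+H)$. By \eqref{linear} and Fatou's lemma, the lower limit in the statement, with $b=|a|/2$, is at least $2\,\E[\rho(H);\mathcal E]>0$.
\end{proof}

\subsection{Additional results: the H\"older condition is necessary}

\begin{prop}\label{necessary}
Let $n\ge3$ and $\alpha>0$. If $\Prob(\smin(\X_n)\le\epsilon)=O(\epsilon^\alpha)$ as $\epsilon\to0^+$, or if $\E[\kappa(\X_n)^\alpha]<\infty$, then $\mu$ is H\"older.
\end{prop}

\begin{proof}
Both hypotheses exclude $\mu=\delta_0$, so we can choose $b>0$ with $\Prob(|\xi|\ge b)>0$. The first two rows contain $2n-1$ independent entries. If they all lie in one interval of radius $r$, testing on $e_1-e_2$ gives $\smin\le\sqrt{2n}\,r$. The third diagonal entry is independent of them, so
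\[
\Prob\big(\smin(\X_n)\le\sqrt{2n}\,r,\ \|\X_n\|\ge b\big)\ge Q(r)^{2n-1}\,\Prob(|\xi|\ge b).
\]
Under either hypothesis the left side is $O(r^\alpha)$.
\end{proof}

\begin{cor}\label{equiv}
If $\mu$ has a finite mean, the following are equivalent.
\begin{itemize}
\item[(i)] $\mu$ is H\"older.
\item[(ii)] For all large $n$, the mean eigenvalue distribution of $\X_n$ has a continuous density.
\item[(iii)] For all large $n$, $\Prob(\smin(\X_n)\le\epsilon)/\epsilon$ has a finite positive limit as $\epsilon\to0^+$.
\end{itemize}
If $\mu$ is subgaussian with mean $0$ and variance $1$, they are also equivalent to the following.
\begin{itemize}
\item[(iv)] There is $C'_\mu$ such that $\Prob(\smin(\X_n)\le\epsilon/\sqrt n)\le C'_\mu\epsilon$ for all large $n$ and all $\epsilon>0$.
\end{itemize}
\end{cor}

\begin{proof}
Each of (ii), (iii) and (iv) implies (i) by Proposition \ref{necessary}. Theorems \ref{dos} and \ref{lower} show that (i) implies (ii) and (iii).

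For (iv), take $M$ from \eqref{linear} and put $\epsilon_1=n^{-12M}$. For large $n$ we have $e^{-c_\mu n}\le\epsilon_1$, so \eqref{CJMSeq} gives
\[
\Prob(\smin\le\epsilon)\le(C_\mu\sqrt n+1)\epsilon,\qquad\epsilon\ge\epsilon_1 .
\]
By \eqref{linear} at $\epsilon_1$, $2\rho(0)\le C_\mu\sqrt n+2$. Using \eqref{linear} again, $\Prob(\smin\le\epsilon)\le(C_\mu\sqrt n+3)\epsilon$ for $\epsilon\le\epsilon_1$.
\end{proof}

\section{Condition number $\kappa(\X_n)$}

\subsection{The main result for $\kappa(\X_n)$}

\begin{thm}\label{cond}
For every probability law $\mu$ on $\R$ there is $n_0(\mu)$ such that, for all $n\ge n_0(\mu)$,
\[
\E\Big[\frac1{\smin(\X_n)}\Big]=\E\big[\kappa(\X_n)\big]=+\infty .
\]
\end{thm}

\begin{proof}
If $\mu$ is not H\"older, both expectations are infinite for $n\ge3$, by Proposition \ref{necessary} and Markov's inequality. If $\mu$ is H\"older and $n$ is large, Theorem \ref{lower} shows that the tails of $1/\smin$ and $\kappa$ at $u$ are at least a positive multiple of $1/u$ for large $u$. Such tails are not integrable.
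\end{proof}

\subsection{Additional results for $\kappa(\X_n)$}

\begin{cor}
Suppose that all moments of $\mu$ are finite. For all large $n$ and all $\alpha>0$,
\[
\E\big[\kappa(\X_n)^\alpha\big]<\infty\iff\mu\text{ is H\"older and }\alpha<1 .
\]
\end{cor}

\begin{proof}
The conditions are necessary by Proposition \ref{necessary} and Theorem \ref{cond}. If $\mu$ is H\"older, \eqref{linear} shows that $1/\smin$ has all moments of order less than $1$. Since $\|\X_n\|$ has all moments, H\"older's inequality gives the converse.
\end{proof}

Theorem \ref{cond} does not extend to all $n\ge2$. The reason is that a symmetric $2\times2$ matrix with positive entries is singular exactly when the logarithms of its entries form an arithmetic progression.

\begin{thm}\label{behrend}
For every $\alpha<2$ there is a law $\mu$ without atoms, supported in $[1,e]$, such that
\[
\Prob\big(\smin(\X_2)\le\epsilon\big)=O(\epsilon^\alpha)\qquad\text{as }\epsilon\to0^+ .
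\]
In particular, taking $\alpha>1$, we get $\E[\kappa(\X_2)]<\infty$.
\end{thm}

\begin{proof}
We may assume $\alpha>0$. By Behrend's theorem \cite{Beh}, for a large integer $L$ there is a set $D$ of integers in $[0,L/8]$ with $\#D\ge L^{\alpha/2}$, in which $d_1+d_3=2d_2$ forces $d_1=d_2=d_3$. Let $Y=\sum_{k\ge1}D_kL^{-k}$, with the $D_k$ independent and uniform on $D$, and let $\mu$ be the law of $e^Y$.

For independent copies $Y_1,Y_2,Y_3$, write $Y_1+Y_3-2Y_2=\sum_kz_kL^{-k}$, where $z_k$ is the corresponding combination of digits. The $z_k$ are integers with $|z_k|\le L/4$. If $z_j$ is the first nonzero one, the sum has modulus at least $L^{-j}/2$. Also $z_k=0$ only when the three $k$-th digits coincide. Therefore
\[
\Prob\big(|Y_1+Y_3-2Y_2|<L^{-k}/2\big)\le(\#D)^{-2k}\le L^{-\alpha k}.
\]
Finally, $\|\X_2\|\le2e$ and
\[
|\det\X_2|=|e^{Y_1+Y_3}-e^{2Y_2}|\ge|Y_1+Y_3-2Y_2| .
\]
Since $\smin(\X_2)=|\det\X_2|/\|\X_2\|$, the result follows.
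\end{proof}

\section{Final remarks}

For symmetric matrices with i.i.d.\ entries, the infinite expectation in \eqref{GMeq} persists for every law in all large dimensions, and it can fail in dimension two. Our threshold $n_0(\mu)$ depends on the law. We do not know whether an absolute threshold exists. Nor have we proved the first assertion of \eqref{GMeq} for laws that have neither atoms nor a H\"older component. For those laws and $n\ge3$, Proposition \ref{necessary} shows only that the upper limit is infinite.

The threshold in Theorem \ref{dos} must grow as $s\to0$. Let $\mu$ be the natural measure on a self-similar Cantor set of dimension $s$. An interval of radius $r\le1$ centered on the support then has mass at least a constant times $r^s$. Making the first two rows agree up to $O(r)$ imposes $n$ such conditions, so $\Prob(\smin(\X_n)\le\epsilon)$ is at least a constant times $\epsilon^{sn}$. No bounded density can exist when $n<1/s$. Thus the optimal threshold lies between $1/s$ and $Cs^{-2}\log(2/s)$, and its order remains open.

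\end{document}
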